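# Sharp High-Probability Bounds Beyond 1 − 1/e for Stochastic Continuous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a smooth monotone DR-submodular function over a convex set from stochastic gradients. The best known high-probability bounds converge to $(1-1/e)OPT$. We determine how far smoothness allows one to go above this limit. Let $\beta$ be an upper bound on $LR^2/OPT$, where $L$ is the smoothness constant and $R$ bounds the norm of feasible points. For every $\beta$, and with only finite noise variance, we give an algorithm whose high-probability guarantee converges to a ratio strictly above $1-1/e$. Matching query lower bounds show that the optimal ratio is
$$1-\frac1e+\frac1{2e\beta}-\Theta(\beta^{-3/2})\qquad\text{as }\beta\to\infty .$$
For $\beta\le1$ we show that it is exactly $1-\beta/4$. When $\beta$ and the noise are large, any fixed fraction less than one of the gain $1/(2e\beta)$ costs, up to logarithmic factors, no more samples than are necessary to reach $1-1/e$.

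## 1 INTRODUCTION

Continuous DR-submodular functions model diminishing returns in budget allocation, in non-concave quadratic programming, and in relaxations of discrete selection problems [2]. Their gradients can often only be sampled, which leads to the problem
$$OPT=\max_{x\in\mathcal C}F(x),\qquad F(x)=\mathbb E_{z\sim P}[\tilde F(x,z)],\tag{1}$$
where $F$ is monotone and DR-submodular and $\mathcal C$ is convex. In expectation, Projected Gradient Ascent (PGA) approaches $OPT/2$ [7]. Stochastic Continuous Greedy (SCG) [10], SCG++ [8] and boosted PGA [22] approach $(1-1/e)OPT$.

Becker, Gao, Zadouri and Mirzasoleiman [1] asked what a single run guarantees. Their strongest bounds (Theorems 2 and 4) state that, for smooth $F$ and bounded or sub-Gaussian noise, $T$ iterations give value
$$(1-1/e)OPT-O\big(\sqrt{\log(1/\delta)/T}\big)$$
with probability $1-\delta$.

The coefficient $1-1/e$ is optimal in the worst case over all smoothness constants [15, 20]. The convergence analyses, however, fix a smoothness constant $L$ and a bound $R$ on the size of feasible points, and use them only in the error terms. We show that these quantities also govern the best limit, through an upper bound $\beta$ on the scale-free number $LR^2/OPT$.

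Our contributions are the following. All upper bounds are independent of the dimension.

- For every $\beta$, a two-ray version of boosted PGA has a high-probability bound that converges at rate $O(\sqrt{\log(1/\delta)/T})$ to $\alpha(\beta)OPT$, where
$$\alpha(\beta)=1-\frac1e+\frac1{e(\sqrt{2\beta}+11)^2}.\tag{2}$$
The noise needs only finite variance (Theorem 1).
- This ratio is $1-1/e+1/(2e\beta)-O(\beta^{-3/2})$. Neither the constant $1/(2e)$ nor the exponent $3/2$ can be improved with subexponentially many queries, even without noise (Theorem 3).
- For $\beta\le1$, the optimal ratio is exactly $1-\beta/4$ (Theorems 2 and 3).
- For large $\beta$ and large noise, the sample complexity is optimal in $\beta$, the variance and $\delta$, up to logarithmic factors (Corollary 1 and Theorem 4).

**Table 1:** High-probability bounds for smooth monotone DR-submodular maximization.

| Algorithm | Limit of the bound, divided by $OPT$ | Noise assumption |
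|---|---|---|
| PGA, as analyzed in [1] | $1/2$ | bounded |
| Boosted PGA, as analyzed in [1] | $1-1/e$ | bounded |
| SCG, as analyzed in [1] | $1-1/e$ | sub-Gaussian |
| Theorem 1 | $1-1/e+\frac1{2e\beta}-O(\beta^{-3/2})$, sharp as $\beta\to\infty$ | finite variance |
| Theorem 2 | $1-\beta/4$, optimal for $\beta\le1$ | finite variance |

## 2 RELATED WORK

**Stochastic continuous submodular maximization.** SCG reaches $(1-1/e)OPT-\varepsilon$ in expectation with $O(\varepsilon^{-3})$ samples [10]. Variance reduction lowers this to $O(\varepsilon^{-2})$ under further assumptions [8, 21]. Boosted PGA [22] obtains the same rate from a non-oblivious potential in the spirit of Filmus and Ward [5]. Pedramfar and Aggarwal [14] abstract its key inequality as upper-linearizability, and our Lemma 1 is an inequality of this kind. They recently determined the optimal coefficients in terms of curvature and the weak-DR parameter [15]. For the class considered here, that coefficient is $1-1/e$.

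**Ratios above $1-1/e$.** Curvature $c<1$ allows the ratio $1-c/e$ [15, 16, 18]. Smoothness gives no control of curvature. For example, $x_1+x_2-x_1x_2$ on $[0,1]^2$, with the constraint $x_1+x_2\le1$, has $c=1$ and $\beta=1$.

The results closest to ours concern dense constraints for set functions. If a $1/m$ fraction of the ground set may be selected, the optimal ratio is $1-(1-1/m)^m$ [3, 4, 20]. That gain comes from the overlap between the current solution and the optimum. We use the same overlap with no density assumption. Our hard instances modify Vondrák's symmetry-gap instance [20]. We know of no published result that determines the ratio in terms of smoothness.

**Tools for high-probability bounds.** We use the extragradient step and its stochastic analysis [9, 12], truncation around a reference gradient [11], and the median trick [13]. The quadratic lower bound on a minimum used in Lemma 1 is the device behind Scarf's inventory bound [17].

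## 3 BACKGROUND AND PROBLEM FORMULATION

**Continuous submodular functions.** Let $\mathcal X=\prod_{i=1}^n[0,a_i]$ with all $a_i>0$. Vector inequalities, the minimum $\wedge$, the maximum $\vee$ and the product $\odot$ are coordinatewise. Norms are Euclidean.

A differentiable $F:\mathcal X\to\mathbb R_+$ is monotone if $\nabla F\ge0$. It is DR-submodular if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$, and it is then concave along nonnegative directions. With both properties, $F(y)\le F(x\vee y)\le F(x)+\langle\nabla F(x),y-x\wedge y\rangle$. Equivalently,
$$F(x)+\langle\nabla F(x),y\rangle\ \ge\ F(y)+\langle\nabla F(x),x\wedge y\rangle.\tag{3}$$
We call the last term the overlap. The usual proofs of $1-1/e$ discard it.

**Stochastic continuous submodular maximization.** In (1), $\mathcal C\subseteq\mathcal X$ is compact and convex, $\mathcal P_{\mathcal C}$ is the projection onto it, and $x^*$ is a maximizer. The oracle may be queried anywhere in $\mathcal X$. Our algorithms query only points that lie below a feasible point, so all queries are feasible when $\mathcal C$ is down-closed. From here on, constants in $O(\cdot)$ are universal.

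## 4 SHARP HIGH-PROBABILITY BOUNDS

### 4.1 Two-Ray Boosted Projected Gradient Ascent

**Assumption 1.** $\|x\|\le R$ for all $x\in\mathcal C$. If $0\in\mathcal C$, the diameter is such a bound.

**Assumption 2.** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ on $\mathcal X$, with $L>0$.

**Assumption 3.** Given the past, a query at $x$ returns $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.

The algorithm receives $L$, $R$, $\sigma$ and a number $0<V\le OPT$. We write
$$\beta=\frac{LR^2}V,\qquad \kappa=\frac{\sigma R}V,\qquad \gamma=\frac1{\sqrt{2\beta}+11}.$$

Boosted PGA follows the direction $\int_0^1e^{s-1}\nabla F(sx)\,ds$. We move a small part of this weight to a parallel ray. Put $\theta=1-e^{-\gamma}$ and $Z=(1-7\gamma)(1-\gamma)/2$. Let $\tau$ have density $s/Z$ on $[3\gamma,1-4\gamma]$, and let $\pi(s)=\mathbb P(\tau\ge s)$. On $[0,1]$ define
$$\begin{aligned}
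\mu_0(s)&=e^{s-1}\big[1-e^{-3\gamma}\mathbf 1_{s\le3\gamma}+e^{-2\gamma}\mathbf 1_{s\le2\gamma}-\theta\pi(s)\big],\\
\mu_1(s)&=e^{s-1}\big[e^{-\gamma}\mathbf 1_{s\le\gamma}+\theta\pi(s)\big].
\end{aligned}$$

The second ray is chosen from an estimate $g\ge0$ of $\bar g(x)=\mathbb E[e^\tau\nabla F(\tau x)]$. Set
$$\chi_i=\min\{4,\sqrt{Lx_i/g_i}\},\qquad w=\chi\odot x,\qquad q=\frac{2\gamma^2}e\,\chi\odot g,$$
with $\chi_i=4$ when $g_i=0$. The ascent direction is
$$h(x,g)=\int_0^1\mu_0(s)\nabla F(sx)\,ds+\int_0^{1-4\gamma}\mu_1(s)\nabla F(sx+\gamma w)\,ds-q.\tag{4}$$
Since $w\le4x$, every point in (4) lies between $0$ and $x$. The following inequality is our main structural result.

**Lemma 1.** *Under Assumptions 1 and 2, for all $x,y\in\mathcal C$ and all $g\ge0$,*
$$F(x)+\langle h(x,g),y-x\rangle\ \ge\ \Big(1-\frac1e+\frac{2\gamma^2-3\gamma^3}e\Big)F(y)-\frac{2\gamma^4L\|y\|^2}{e(1-9\gamma)}-5\gamma^2R\,\|g-\bar g(x)\|.$$

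The coefficient of $F(y)$ comes from the total weight in (4), which exceeds $1-1/e$ by about $2\gamma^2/e$. Using both the sign pattern and the operator norm of the Hessian, we show that the extra weight costs at most $\langle q,x\rangle$. Subtracting $q$ from the direction turns this cost into $\langle q,y\rangle$. The overlap in (3) pays for it, up to a multiple of $\gamma^4L\|y\|^2$. The proof is in Appendix A.2.

The direction $h$ need not be Lipschitz, but it is close to the $L$-Lipschitz field
$$H(x)=\int_0^1(\mu_0+\mu_1)(s)\nabla F(sx)\,ds.$$
We therefore use $H$ as the predictor in an extragradient step:
$$x_t=\mathcal P_{\mathcal C}\big(u_t+\eta\tilde H(u_t)\big),\qquad u_{t+1}=\mathcal P_{\mathcal C}\big(u_t+\eta\tilde h(x_t,g_t)\big),\qquad\eta=\frac{R^2}{V\sqrt T}.\tag{5}$$
Each integral in $\tilde H$, $g_t$ and $\tilde h$ is estimated by a clipped average of $B$ stochastic gradients. Appendix B gives the pseudocode.

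**Theorem 1.** *Let Assumptions 1–3 hold, and let $\xi\in(0,1]$ and $\delta\in(0,1/e]$. Run Algorithm 1 with $B=\lceil\kappa^2/\xi^2+\beta/\xi\rceil$ for $T\ge\gamma^{-4}\log(1/\delta)$ iterations, which takes $O(BT)$ queries. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^TF(x_t)\ \ge\ \Big(\alpha(\beta)+2\gamma^3-C\xi\gamma^2-C\sqrt{\frac{\log(1/\delta)}T}\Big)OPT,\tag{6}$$
*where $C$ is a universal constant. With $O(BT\log^4T)$ further queries, the algorithm selects one iterate $\hat x$ such that $F(\hat x)$ satisfies the same bound.*

For $\xi\le2\gamma/C$, the right side of (6) is at least
$$\Big(\alpha(\beta)-O\big(\sqrt{\log(1/\delta)/T}\big)\Big)OPT .$$
The condition on $T$ excludes only runs so short that the last term of (6) exceeds the gain over $1-1/e$. The proof is in Appendix A.3.

Now take $T=\lceil\xi^{-2}\gamma^{-4}\log(1/\delta)\rceil$ and use $2\beta\gamma^2=(1-11\gamma)^2$. This gives the following sample complexity, where $\tilde O$ hides the factor $\log^4T$.

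**Corollary 1.** *Let $\beta\ge1$ and $\beta^{-1/2}\le\xi\le1$. With $\tilde O\big(\xi^{-4}\beta^2(\kappa^2+\beta)\log(1/\delta)\big)$ queries, Algorithm 1 returns a point that satisfies, with probability at least $1-\delta$,*
$$F(\hat x)\ge\Big(1-\frac1e+\frac{1-O(\xi)}{2e\beta}\Big)OPT.$$

### 4.2 Improved Bound for Small β

When $\beta$ is small, it is better to use only the endpoints of the ray. In (5), replace both $H$ and $h$ by
$$h_0(x)=\tfrac12\big(\nabla F(0)+\nabla F(x)-Lx\big).$$

**Theorem 2.** *Under the hypotheses of Theorem 1 with $\xi=1$, this variant satisfies, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^TF(x_t)\ \ge\ \Big(1-\frac\beta4-C\sqrt{\frac{\log(1/\delta)}T}\Big)OPT.$$
*The selected iterate satisfies the same bound.*

The proof is in Appendix A.4.

### 4.3 Matching Lower Bounds

We first show that the limits in Theorems 1 and 2 are sharp, even for an exact oracle.

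**Theorem 3.** *There are universal constants $c_0,\beta_0>0$ with the following property. Suppose that either*

- *(a) $\beta\ge\beta_0$ and $\bar\alpha=1-\frac1e+\frac1{2e\beta}-c_0\beta^{-3/2}$, or*
- *(b) $0<\beta\le1$ and $\bar\alpha>1-\beta/4$.*

*Then there is $c=c(\beta,\bar\alpha)>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $e^{cn}$ exact value and gradient queries in $[0,1]^n$, there is an instance with down-closed $\mathcal C$, $OPT=1$ and $LR^2=\beta$ on which its output has value above $\bar\alpha$ with probability at most $e^{-cn}$.*

The instances hide a $1/m$ fraction of the coordinates. A smooth version of the instance in [20] has $\beta\approx m$, which gives the term $1/(2e\beta)$. Its Hessian is largest at the origin. Flattening it there by a factor $1-\Theta(\epsilon)$ raises the ratio by only $O(\epsilon^3)$. It also permits a larger $m$, which lowers the ratio by $\Theta(\epsilon/\beta)$. Balancing the two effects gives the term $\beta^{-3/2}$. The proof is in Appendix A.5.

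Let $\alpha^*(\beta)$ be the supremum of the ratios that can be guaranteed with probability $2/3$, on all instances with parameter $\beta$, by a number of queries polynomial in $n$ and $\kappa$. Theorems 1–3 give the following.

**Corollary 2.** *We have $\alpha^*(\beta)=1-\beta/4$ for $0<\beta\le1$, and*
$$\alpha^*(\beta)=1-\frac1e+\frac1{2e\beta}-\Theta(\beta^{-3/2})\qquad\text{as }\beta\to\infty.$$

The second lower bound concerns the noise.

**Theorem 4.** *Let $\beta\ge\max\{2\beta_0,12\}$, $\kappa\ge1$ and $\delta<1/4$. Suppose an algorithm makes at most $N$ stochastic gradient queries. Suppose that it reaches $(1-1/e)OPT$ with probability at least $1-\delta$ on every instance with parameters $\beta$ and $\kappa$, in every dimension. Then*
$$N\ge\frac{\beta^2\kappa^2}{108}\log\frac1{4\delta}.$$
*This holds even if the noise has norm at most $\sigma$ almost surely.*

The proof is in Appendix A.6. For fixed small $\xi$ and $\kappa^2\ge\beta$, Corollary 1 matches this bound up to the factor $\log^4T$, and it collects all but an $O(\xi)$ fraction of the largest possible gain.

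## 5 CONCLUSION

For smooth objectives, a single run of a stochastic gradient method can exceed $(1-1/e)OPT$ with high probability, even when the noise has only finite variance. We found the optimal ratio exactly for $\beta\le1$. For large $\beta$ we found its sharp first-order term and the order of the next term.

Three questions remain open:

- the exact value of $\alpha^*(\beta)$ for fixed $\beta>1$, where we have not optimized (2);
- the constant in front of $\beta^{-3/2}$;
- the best dependence on $\xi$ in Corollary 1.

## A ADDITIONAL PROOFS

### A.1 Background on Concentration and Testing

**Freedman's inequality [6].** Let $X_j$ be martingale differences with $|X_j|\le b$, whose conditional variances sum to at most $s^2$. With probability at least $1-\delta$,
$$\sum_jX_j\le s\sqrt{2\log(1/\delta)}+\tfrac23b\log(1/\delta).$$

**The median trick [13].** Take $\lceil8\log(1/\delta)\rceil$ independent estimates of a vector, each with mean squared error at most $r^2/36$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\delta$ more than half of them are within $r/3$ of the vector. On that event, some estimate is within $2r/3$ of more than half of the estimates, and any such estimate has error at most $r$.

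For scalars, the median of block means does the same without knowledge of $r$. From $N\ge\lceil8\log(1/\delta)\rceil$ independent samples of variance $s^2$, it has error $O(s\sqrt{\log(1/\delta)/N})$ with probability at least $1-\delta$.

**The Bretagnolle–Huber inequality [19, Chapter 2].** For probability measures $P_1,P_2$ and any event $E$,
$$P_1(E)+P_2(E^c)\ge\tfrac12e^{-\mathrm{KL}(P_1\|P_2)}.$$

### A.2 Proof of Lemma 1

The coefficient of $F(y)$ in the lemma is at most one, and $F(0)\ge0$. We may therefore subtract a constant and assume $F(0)=0$. Write
$$f_0(s)=F(sx),\qquad f_1(s)=F(sx+\gamma w).$$
Smoothness enters only through the next lemma.

**Lemma 2.** $f_1(\gamma)-f_1(0)-f_0(3\gamma)+f_0(2\gamma)\le\gamma^2\langle g,w\rangle$.

*Proof.* Suppose first that $F$ is $C^2$. The four points are the vertices of a parallelogram in $\mathcal X$ with corner $\gamma w$ and sides $\gamma x$ and $\gamma(2x-w)$. Let $A$ be the average of $-\nabla^2F$ over this parallelogram. Then $A$ is symmetric, has nonnegative entries, and satisfies $\|A\|\le L$. The left side of the claim equals
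$$\gamma^2(2x-w)^\top Ax=\gamma^2\sum_{i,j}A_{ij}x_ix_j\Big(2-\frac{\chi_i+\chi_j}2\Big).$$

Let $I=\{i:x_i>0,\ \chi_i<4\}$. Terms with an index outside $I$ are nonpositive. For $i,j\in I$,
$$2-\frac{\chi_i+\chi_j}2\le2-\sqrt{\chi_i\chi_j}\le\frac1{\sqrt{\chi_i\chi_j}}.$$
Since $Lx_i=\chi_i^2g_i$ on $I$, the double sum is at most
$$\sum_{i,j\in I}A_{ij}\frac{x_i}{\sqrt{\chi_i}}\frac{x_j}{\sqrt{\chi_j}}\le L\sum_{i\in I}\frac{x_i^2}{\chi_i}=\sum_{i\in I}g_i\chi_ix_i\le\langle g,w\rangle.$$

For general $F$, let $Y$ have a smooth density with compact support in the interior of $\mathcal X$. The function $z\mapsto\mathbb EF((1-\epsilon)z+\epsilon Y)$ is $C^2$, DR-submodular and $L$-smooth. Apply the above to it with the same $x,g,w$, and let $\epsilon\to0$. ∎

*Proof of Lemma 1.*

**Step 1: the weights.** Clearly $\mu_1\ge0$, and $\mu_1$ vanishes beyond $1-4\gamma$. The bracket defining $\mu_0$ is at least $e^{-\gamma}-e^{-3\gamma}>0$ for $s\le3\gamma$, and at least $e^{-\gamma}$ for $s>3\gamma$. The terms containing $\pi$ cancel in $\mu_0+\mu_1$, so the total weight is
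$$M=\int_0^1(\mu_0+\mu_1)=1-\frac1e+\frac{(1-e^{-\gamma})(1-e^{-2\gamma})}e\ \ge\ 1-\frac1e+\frac{2\gamma^2-3\gamma^3}e.\tag{7}$$
We also record that $M\le1$ and $\int\mu_1=\theta\,\mathbb Ee^{\tau}/e\le\gamma$. Put $Z'=e^{-\gamma}Z$. Since $\gamma\le1/11$,
$$Z'\ge\frac{1-9\gamma}2\ge\frac1{11}\ge8\gamma^2.\tag{8}$$

**Step 2: integrating (3).** Let
$$Q=\int\mu_0\,(f_0+f_0')+\int\mu_1\,(f_1+f_1').$$
Apply (3) at $sx$ with weight $\mu_0(s)$, and at $sx+\gamma w$ with weight $\mu_1(s)$. Keep the overlap only on the first ray, for $s\in[3\gamma,1-4\gamma]$. There $\mu_0(s)\ge e^{s-1-\gamma}$ almost everywhere, and $(sx)\wedge y\ge s(x\wedge y)$. Writing $h=h(x,g)$ and $\bar g=\bar g(x)$, we obtain
$$Q+\langle h+q,y-x\rangle\ \ge\ MF(y)+\frac{Z'}e\langle\bar g,x\wedge y\rangle.\tag{9}$$

**Step 3: bounding $Q$.** We have $\int_0^te^s(f_j+f_j')\,ds=e^tf_j(t)-f_j(0)$. Using also $f_0(0)=0$ and $e^{-\gamma}+\theta=1$, we get
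$$eQ=eF(x)+\big[f_1(\gamma)-f_1(0)-f_0(3\gamma)+f_0(2\gamma)\big]+\theta\,\mathbb E\big[e^\tau(f_1(\tau)-f_0(\tau))\big].$$
Lemma 2 bounds the first bracket. Concavity along $w$ gives $f_1(\tau)-f_0(\tau)\le\gamma\langle\nabla F(\tau x),w\rangle$, so the last term is at most $\gamma^2\langle\bar g,w\rangle$. Since $e\langle q,x\rangle=2\gamma^2\langle g,w\rangle$ and $\|w\|\le4R$,
$$Q\le F(x)+\langle q,x\rangle+\frac{4\gamma^2R}e\|g-\bar g\|.\tag{10}$$

**Step 4: bounding $\langle q,y\rangle$.** Let $p_i(a)=\min\{4a,\sqrt{Lx_ia}\}$ for $a\ge0$. This function is 4-Lipschitz, and $eq_i=2\gamma^2p_i(g_i)$. We claim that
$$2\gamma^2p_i(\bar g_i)\,y_i\le Z'\bar g_i\min\{x_i,y_i\}+\frac{\gamma^4L}{Z'}y_i^2.$$
If $y_i\le x_i$, this follows from $p_i(a)\le4a$ and (8). Otherwise it follows from $p_i(a)\le\sqrt{Lx_ia}$ and the AM–GM inequality. Summing over $i$ gives
$$\langle q,y\rangle\le\frac{Z'}e\langle\bar g,x\wedge y\rangle+\frac{\gamma^4L\|y\|^2}{eZ'}+\frac{8\gamma^2R}e\|g-\bar g\|.\tag{11}$$

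Substitute (10) and then (11) into (9). The overlap terms cancel, and the lemma follows from (7), (8) and $12/e<5$. ∎

### A.3 Proof of Theorem 1

Rescale so that $R=V=1$. Then $L=\beta$, $\sigma=\kappa$, $OPT\ge1$ and $\eta=T^{-1/2}$. Put $\ell=\log(1/\delta)$. The clipping radius in Appendix B satisfies
$$\lambda=2\sqrt{T/\ell}\ge2\gamma^{-2}\ge2(\beta+1).$$

**Step 1: the estimates.** By the median trick, the center $g^\circ$ is within distance $1$ of $\nabla F(0)$ with probability at least $1-\delta/8$. Condition on such a center.

Consider one call of ESTIMATE. Let $Y$ be its average before clipping, and let $G$ be the conditional mean of $Y$. The lengths $l_j$ of its $B$ intervals sum to at most one. Hence, given the past,
$$\mathbb E\|Y-G\|^2\le\frac1{B^2}\sum_j(\kappa^2+\beta^2l_j^2)\le\frac{\kappa^2}B+\frac{\beta^2}{B^2}\le2\xi^2.$$

All query points have norm at most one, so $\|G-g^\circ\|\le\beta+1\le\lambda/2$. Let $d$ be the clipped average minus $G$. Projection onto the ball fixes $G$ and is nonexpansive, so
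$$\|d\|\le\min\{2\lambda,\|Y-G\|\}.$$
Clipping moves $Y$ by at most $(\|Y-G\|-\lambda/2)^+\le\|Y-G\|^2/(2\lambda)$. Therefore $\|\mathbb Ed\|\le1/\lambda$.

Number the $O(T)$ calls in order, with errors $d_j$. Let $b_j$ be vectors of norm $O(1)$, each determined before call $j$. Apply Freedman's inequality to the centered versions of $\langle d_j,b_j\rangle$, $\|d_j\|$ and $\|d_j\|^2$. The first two have range $O(\lambda)$ and conditional variance $O(1)$. The third has range and conditional variance $O(\lambda^2)$. With probability at least $1-3\delta/8$,
$$\sum_j\langle d_j,b_j\rangle\le O(\sqrt{T\ell}),\qquad\sum_j\|d_j\|=O(\xi T+\sqrt{T\ell}),\qquad\sum_j\|d_j\|^2=O(T).$$

Write $h_t=h(x_t,g_t)$, and define the errors
$$e_t=\tilde h_t-h_t,\qquad e_t'=\tilde H_t-H(u_t),\qquad r_t=\|g_t-\bar g(x_t)\|.$$
All weights have mass at most $e$. Taking the positive part does not increase $r_t$, because $\bar g\ge0$. Both $x_t$ and $g_t$ are fixed before the calls that determine $e_t$. Hence
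$$\sum_t\langle e_t,x_t-x^*\rangle\le O(\sqrt{T\ell}),\quad\sum_tr_t=O(\xi T+\sqrt{T\ell}),\quad\sum_t(\|e_t\|^2+\|e_t'\|^2)=O(T).\tag{12}$$

**Step 2: the non-Lipschitz part.** Let
$$c_t=h_t-H(x_t)=\int\mu_1(s)\big(\nabla F(sx_t+\gamma w_t)-\nabla F(sx_t)\big)\,ds-q_t.$$
The integral has norm at most $4\gamma^2\beta\le2$. Also $\|q_t\|^2\le\gamma^4\beta\langle g_t,x_t\rangle\le\langle g_t,x_t\rangle$, and
$$\langle\bar g(x_t),x_t\rangle\le\frac eZ\int_0^1\langle\nabla F(sx_t),x_t\rangle\,ds\le11e\cdot OPT.$$
Thus $\|c_t\|^2=O(OPT+r_t)$.

**Step 3: the extragradient inequality.** The optimality conditions of the two projections in (5) give
$$\begin{aligned}
2\eta\langle\tilde h_t,x^*-u_{t+1}\rangle&\le\|x^*-u_t\|^2-\|x^*-u_{t+1}\|^2-\|u_t-u_{t+1}\|^2,\\
2\eta\langle\tilde H_t,u_{t+1}-x_t\rangle&\le\|u_t-u_{t+1}\|^2-\|u_{t+1}-x_t\|^2-\|u_t-x_t\|^2.
\end{aligned}$$
Add these to $2\eta\langle\tilde h_t-\tilde H_t,u_{t+1}-x_t\rangle\le\eta^2\|\tilde h_t-\tilde H_t\|^2+\|u_{t+1}-x_t\|^2$. Since $H$ is $\beta$-Lipschitz,
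$$\|\tilde h_t-\tilde H_t\|^2\le2\beta^2\|x_t-u_t\|^2+6\big(\|c_t\|^2+\|e_t\|^2+\|e_t'\|^2\big).$$
Because $\eta\le\gamma^2\le1/(2\beta)$, the terms in $\|x_t-u_t\|^2$ have a nonpositive sum. Therefore
$$2\eta\langle\tilde h_t,x^*-x_t\rangle\le\|x^*-u_t\|^2-\|x^*-u_{t+1}\|^2+6\eta^2\big(\|c_t\|^2+\|e_t\|^2+\|e_t'\|^2\big).$$
Summing over $t$ and using (12) and Step 2, we find
$$\frac1T\sum_t\langle h_t,x^*-x_t\rangle\le O\big(OPT\sqrt{\ell/T}\big).\tag{13}$$

**Step 4: the ratio.** We have $L\|x^*\|^2\le\beta\,OPT$ and
$$2\beta\gamma^2=(1-11\gamma)^2\le(1-11\gamma)(1-9\gamma).$$
So Lemma 1 with $y=x^*$ gives
$$F(x_t)+\langle h_t,x^*-x_t\rangle\ge\Big(1-\frac1e+\frac{\gamma^2+8\gamma^3}e\Big)OPT-5\gamma^2r_t.$$
Averaging and applying (12) and (13) proves (6), with probability at least $1-\delta/2$.

**Step 5: selecting one iterate.** Fix the iterates and a set $J$ of indices. Draw $t$ uniformly from $J$, and let $Y$ be the unclipped average along the segment from $0$ to $x_t$, with uniform weight. Then $\langle Y,x_t\rangle$ is an unbiased estimate of the mean of $F(x_t)-F(0)$ over $J$. Its variance is at most $OPT^2+2\le3\,OPT^2$.

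Let $r=\lceil\log_2T\rceil$. The median of block means, computed from $Tr^3$ such samples, has error $O(OPT\sqrt{\ell/T}/r)$ with probability at least $1-\delta/(4r)$.

Starting from all indices, repeatedly split the current set into two nearly equal parts and keep the part with the larger estimate. One part always has mean at least that of the current set, so each round loses at most twice the estimation error. After at most $r$ rounds one index remains. With probability at least $1-\delta/2$, the total loss is $O(OPT\sqrt{\ell/T})$. This step takes $O(BTr^4)$ queries. ∎

### A.4 Proof of Theorem 2

Concavity along $y$ gives $F(y)\le F(0)+\langle\nabla F(0),y\rangle$. Smoothness gives $F(0)+\langle\nabla F(0),x\rangle\le F(x)+\frac L2\|x\|^2$. Together they yield
$$F(y)\le F(x)+\langle\nabla F(0),y-x\rangle+\tfrac L2\|x\|^2.$$
Smoothness at $x$, with $\|y-x\|^2=\|y\|^2-\|x\|^2-2\langle x,y-x\rangle$, gives
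$$F(y)\le F(x)+\langle\nabla F(x)-Lx,y-x\rangle+\tfrac L2\big(\|y\|^2-\|x\|^2\big).$$
The average of these two inequalities is
$$F(x)+\langle h_0(x),y-x\rangle\ge F(y)-\tfrac L4\|y\|^2.$$
At $y=x^*$, the right side is at least $(1-\beta/4)OPT$.

The field $h_0$ is $L$-Lipschitz. Steps 1, 3 and 5 of Appendix A.3 therefore apply with $H=h=h_0$ and $c_t=r_t=0$, and they complete the proof. ∎

### A.5 Proof of Theorem 3

**Step 1: a function of two variables.** Fix an integer $m\ge2$ and numbers $\zeta\in(0,1/10]$ and $\epsilon\in[0,1/10]$. We use either $m\ge4$, or $m=2$ with $\epsilon=0$. For $a\ge0$ let
$$\rho(a)=\zeta+\frac a{m-1}+\Big(\epsilon a-\frac{a^2}4\Big)^+.$$
Then $-\epsilon\le\rho'\le1$, and $\rho'\le1/2$ when $m\ge4$. Also $\rho(a)<1$ exactly when $a<a_*:=(m-1)(1-\zeta)$. Define
$$\phi(a)=\exp\Big(-\int_0^a\frac{db}{1-\rho(b)}\Big)\quad(a<a_*),\qquad\phi(a)=0\quad(a\ge a_*).$$
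On $[4\epsilon,a_*]$, $\phi$ is a constant multiple of $(a_*-a)^{m-1}$. Away from finitely many points,
$$(1-\rho)\phi'=-\phi,\qquad(1-\rho)\phi''=(1-\rho')|\phi'|.\tag{14}$$

The map $b\mapsto b+\rho(b)$ is strictly increasing. We can therefore define $\psi(t)=1-t$ for $t\le\zeta$, and
$$\psi(b+\rho(b))=(1-\rho(b))\phi(b)\qquad(b\ge0).$$
By (14),
$$\psi'(b+\rho(b))=-\phi(b),\qquad\psi''(b+\rho(b))=\frac{|\phi'(b)|}{1+\rho'(b)}.$$
For $s\in[0,1]$ and $a\ge0$, let
$$\Psi(s,a)=\begin{cases}\psi(s+a),&s\le\rho(a),\\(1-s)\phi(a),&s>\rho(a).\end{cases}$$
On the curve $s=\rho(a)$ the two formulas agree, and all their first partial derivatives equal $-\phi(a)$. So $\Psi$ is $C^1$. It is nonnegative and nonincreasing in each variable.

The gradient of $\Psi$ is Lipschitz, and it is smooth away from finitely many line segments and a parabolic arc. It thus suffices to check second derivatives off these curves. In the first region they all equal $\psi''\ge0$. In the second region, (14) gives
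$$\Psi_{ss}=0,\qquad\Psi_{sa}=|\phi'|,\qquad0\le\Psi_{aa}\le(1-\rho')|\phi'|.$$

**Step 2: the instances.** Take $n=mk$ coordinates, divided into $k$ blocks of size $m$. Let $S$ contain one coordinate from each block, chosen independently and uniformly. Put
$$s(x)=\frac1k\sum_{i\in S}x_i,\qquad a(x)=\frac1k\sum_{i\notin S}x_i,\qquad t(x)=s(x)+a(x).$$
Define
$$F_S(x)=1-\Psi(s(x),a(x)),\qquad\mathcal C=\{x\in[0,1]^n:t(x)\le1\}.$$
By Step 1, $F_S$ is monotone and DR-submodular. Moreover $F_S(0)=0$ and $OPT=F_S(\mathbf 1_S)=1$, and we may take $R^2=k$.

The gradients of $s$ and $a$ are orthogonal, with squared norms $1/k$ and $(m-1)/k$. Hence $R^2\|\nabla^2F_S\|$ equals $m\psi''$ in the first region. In the second region it is at most the norm of
$$|\phi'|\begin{pmatrix}0&\sqrt{m-1}\\\sqrt{m-1}&(m-1)(1-\rho')\end{pmatrix}.$$

For $m=2$ and $\epsilon=0$ we have $\rho'=1$ and $|\phi'|\le1/(1-\zeta)$. In this case the smoothness constant satisfies
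$$LR^2\le\frac1{1-\zeta}.\tag{15}$$

Now let $m\ge4$. For $d>0$, the matrix $\begin{pmatrix}0&b\\b&d\end{pmatrix}$ has norm at most $d+b^2/d$. So in both regions, $R^2\|\nabla^2F_S\|$ is at most the supremum of $|\phi'|\big(m/(1+\rho')+2\big)$.

By (14), $(\log|\phi'|)'\le-1/2$ on $[0,a_*)$, so $|\phi'(a)|\le e^{-a/2}/(1-\zeta)$. Furthermore,
$$e^{a/2}(1+\rho'(a))\ge\begin{cases}(1+a/2)(1+\epsilon-a/2)\ge1+\epsilon-2\epsilon^2,&a<4\epsilon,\\1+2\epsilon,&a>4\epsilon.\end{cases}$$
Both bounds are at least $1+3\epsilon/4$. Therefore
$$LR^2\le\frac1{1-\zeta}\Big(\frac m{1+3\epsilon/4}+2\Big).\tag{16}$$

**Step 3: $S$ stays hidden.** For fixed $x$, $s(x)$ is an average of $k$ independent variables in $[0,1]$, and its mean is $t(x)/m$. By Hoeffding's inequality, $s(x)<t(x)/m+\zeta/2$ except with probability $e^{-k\zeta^2/2}$. When this inequality holds,
$$s-\frac a{m-1}=\frac m{m-1}\Big(s-\frac tm\Big)<\zeta.$$
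So near $x$, $F_S$ agrees with the function $1-\psi(t(\cdot))$, which does not depend on $S$.

Run an algorithm with $N$ queries on this reference function. Its queries and output are independent of $S$. Except with probability
$$(N+1)e^{-k\zeta^2/2},\tag{17}$$
its run on $F_S$ is identical and its output has value at most $1-\psi(1)$. By averaging, the same probability bound holds for some fixed $S$. For $c=\zeta^2/(6m)$, $N\le e^{cn}$ and large $k$, the quantity (17) is at most $e^{-cn}$.

**Step 4: the value reached.** By (14), the derivative of $a\phi(a)$ on $[0,a_*)$ has the sign of $1-\rho(a)-a$. Hence $\psi(1)=\max_aa\phi(a)$.

Evaluate $a\phi(a)$ at $a=1-1/m$. If $\rho(b)$ were $b/(m-1)$, the result would be $(1-1/m)^m$. On $[0,1-1/m]$ we have $1-\rho\ge1/3$, and the other two terms of $\rho$ have integral $O(\zeta+\epsilon^3)$. Therefore
$$1-\psi(1)\le1-(1-1/m)^m+O(\zeta+\epsilon^3).\tag{18}$$

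**Step 5: the parameters.** For (a), take
$$\epsilon=\epsilon_0\beta^{-1/2},\qquad\zeta=\beta^{-2},\qquad m=\lceil(1+\epsilon/2)\beta\rceil,$$
where $\epsilon_0>0$ is a small constant. Since $\epsilon\beta\to\infty$, the right side of (16) is at most $\beta$ for large $\beta$. Thus $L=\beta/R^2$ is a valid smoothness constant.

We have $(1-1/m)^m=\frac1e-\frac1{2em}+O(m^{-2})$ and $1/m\le(1-\epsilon/3)/\beta$. So (18) is at most
$$1-\frac1e+\frac1{2e\beta}-\frac{\epsilon_0}{6e}\beta^{-3/2}+O\big(\epsilon_0^3\beta^{-3/2}+\beta^{-2}\big).$$
Choosing $\epsilon_0$ small and then $\beta_0$ large proves (a).

For (b), take $m=2$, $\epsilon=0$ and $\omega=\beta(1-\zeta)$. Use the objective $\omega F_S+(1-\omega)t$. It has $OPT=1$, and by (15) it is $(\beta/R^2)$-smooth. Step 3 applies to it, and by (18) the value reached is at most
$$1-\omega\psi(1)\le1-\beta/4+O(\zeta).$$
This is below $\bar\alpha$ for small $\zeta$. ∎

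### A.6 Proof of Theorem 4

Normalize $R=V=1$ and put $\Delta=3/\beta$. Take the instances $F_S$ of Theorem 3(a) with parameter $\beta/2$, rescaled so that feasible points have norm at most $1/\sqrt2$. Add two coordinates $z_1,z_2\in[0,1]$ with the separate constraint $z_1+z_2\le1/\sqrt2$. For $j\in\{1,2\}$, consider
$$F_{S,j}(x,z)=(1-\Delta)F_S(x)+\sqrt2\,\Delta z_j.$$
This function is monotone, DR-submodular and $\beta$-smooth. Feasible points have norm at most one, and $OPT=1$.

The oracle is exact in $x$. In the coordinates $z$ it returns
$$\frac\Delta{\sqrt2}(1,1)+\frac\kappa{2\sqrt2}\,Y\,(1,-1).$$
Here $Y\in\{-1,1\}$ is drawn afresh, with mean $\nu=2\Delta/\kappa\le1/2$ if $j=1$ and mean $-\nu$ if $j=2$. The oracle is unbiased, and its noise has norm at most $\kappa$. The two laws of $Y$ have divergence $\nu\log\frac{1+\nu}{1-\nu}\le3\nu^2$.

Run the algorithm with $F_S$ replaced by the reference function of Appendix A.5. Apply the Bretagnolle–Huber inequality to the event that the output has $z_1\le z_2$. For some $j$, the output has $z_j\le1/(2\sqrt2)$ with probability at least $\frac14e^{-3N\nu^2}$.

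Except with the probability in (17), the run on $F_{S,j}$ is the same, and $F_S$ agrees with the reference function at the output. When both events occur, the output has value at most
$$(1-\Delta)\Big(1-\frac1e+\frac1{e\beta}\Big)+\frac\Delta2\le1-\frac1e+\frac1{e\beta}-\frac3\beta\Big(\frac12-\frac1e\Big)<1-\frac1e.$$
Letting $k\to\infty$ shows that $\delta\ge\frac14e^{-3N\nu^2}$. Since $3\nu^2=108/(\beta\kappa)^2$, the theorem follows. ∎

## B ALGORITHM

**Algorithm 1: Two-Ray Boosted Projected Gradient Ascent**

1. Choose any $u_1\in\mathcal C$. Set $\lambda=2(V/R)\sqrt{T/\log(1/\delta)}$.
2. Compute an estimate $g^\circ$ of $\nabla F(0)$ with accuracy $V/R$ and failure probability $\delta/8$, by the median trick on averages of $36B$ queries.
3. For $t=1,\dots,T$:
   - $\tilde H_t\leftarrow\mathrm{ESTIMATE}(0,u_t,\mu_0+\mu_1)$.
   - $x_t\leftarrow\mathcal P_{\mathcal C}(u_t+\eta\tilde H_t)$.
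   - $g_t\leftarrow0\vee\mathrm{ESTIMATE}\big(0,x_t,\ s\mapsto Z^{-1}se^s\mathbf 1_{3\gamma\le s\le1-4\gamma}\big)$.
   - Compute $w_t$ and $q_t$ from $(x_t,g_t)$ as in Section 4.1.
   - $\tilde h_t\leftarrow\mathrm{ESTIMATE}(0,x_t,\mu_0)+\mathrm{ESTIMATE}(\gamma w_t,x_t,\mu_1)-q_t$.
   - $u_{t+1}\leftarrow\mathcal P_{\mathcal C}(u_t+\eta\tilde h_t)$.
4. Return the iterate $\hat x$ chosen by the bisection in Step 5 of Appendix A.3.

**ESTIMATE$(z,x,\mu)$**, an estimate of $\int\mu(s)\nabla F(z+sx)\,ds$

1. Split $[0,1]$ into $B$ consecutive intervals of equal $\mu$-mass.
2. Independently draw one point $s_j$ from each interval, with density proportional to $\mu$.
3. Query the oracle at each $z+s_jx$, and let $Y$ be the average of the answers.
4. Project $Y$ onto the ball of radius $\lambda$ around $g^\circ$, and return the result multiplied by $\int\mu$.

For Theorem 2, $\tilde H_t$ and $\tilde h_t$ estimate $h_0(u_t)$ and $h_0(x_t)$. Each gradient $\nabla F(z)$ in $h_0$ is replaced by a fresh call $\mathrm{ESTIMATE}(z,0,1)$.
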